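# Nonexistence of Continuous Attractors in Finite Tanh RNNs, GRUs and LSTMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a Recurrent Neural Network (RNN) with finitely many neurons can have a continuous attractor, that is, a curve or surface of fixed points that stores an analog value without drift. We prove that this is impossible for tanh and logistic RNNs, GRUs and LSTMs. For every size and every choice of weights, these models have finitely many fixed points, and finitely many periodic points of each period. We then quantify the obstruction: the smallest drift that $n$ tanh neurons with bounded weights can achieve along a curve is doubly exponentially small, with an inner exponent between $\Omega(n)$ and $O(n^5)$. Finally, we show that the answer depends on the functional identities of the activation. The arctangent and the error function also exclude continuous attractors, whereas softplus, SiLU and GELU networks realize exact rings, spheres and tori.

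## 1 Introduction

Continuous attractors are the standard model of how a recurrent network remembers a real-valued quantity. If a network has a stable curve of fixed points, the position along the curve persists after the input is removed. This mechanism was proposed for eye position [25] and for orientation [3], and approximate line attractors appear in RNNs trained for sentiment classification [18]. Continuous attractors are fragile, since a small change of the weights generally replaces them with a slow manifold along which the state drifts [24]. This is known as the *fine-tuning problem*, a name which presupposes that correctly tuned weights exist.

For the smooth architectures used in machine learning, their existence has remained open. Jordan, Sokół and Park [13] considered the question for Gated Recurrent Units (GRUs). They proved that a single unit has at most three fixed points, and they were unable to obtain continuous attractors by training. An early version of their work [12] announced impossibility in every dimension, but the published version treats it as an empirical finding, and we know of no proof. Recent experiments with tanh networks and GRUs again find only a few isolated fixed points [26]. Neither experiments nor genericity arguments can settle the question, because it concerns exceptional weights.

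**Contributions.** We settle the question for all weights and all network sizes. In particular: (*i*) we prove that tanh and logistic RNNs, GRUs and Long Short-Term Memory networks (LSTMs) always have finitely many fixed points, and we obtain the same conclusion for arctangent and error-function RNNs; (*ii*) we prove doubly exponential lower and upper bounds on the drift of approximate attractors in tanh RNNs; (*iii*) we construct exact continuous attractors for softplus, SiLU and GELU, and also for a specially chosen bounded analytic sigmoid. The last example shows that (*i*) cannot be deduced from smoothness and saturation.

## 2 Attractors in State Space

**Overview of known results.** Exact continuous attractors are available in several settings. A linear network has one when an eigenvalue of the recurrent matrix cancels the leak [25]. A continuum of neurons can have one by rotational symmetry [3]. A few threshold-linear neurons can form an exact ring [19], because their dynamics are linear on each piece of the state space. For smooth sigmoids, Sard's theorem gives isolated fixed points for almost every bias. It says nothing about the remaining biases, and convergence theorems for analytic networks have been designed to allow non-isolated fixed points [8]. Khovanskii's theory [15], which entered learning theory through VC-dimension estimates [14], bounds the number of connected components of the fixed-point set. It does not bound their dimension.

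**Network models.** We consider constant inputs, which we absorb into the biases. A network is a map $T:\mathbb R^n\to\mathbb R^n$, run in discrete or continuous time:
$$x^{(t+1)}=T(x^{(t)}),\qquad\text{or}\qquad \tau_i\dot x_i=-x_i+T_i(x),\quad \tau_i>0. \tag{1}$$
In both cases the fixed points are the solutions of $T(x)=x$. We take $\tau_i=1$ unless stated otherwise. The *plain RNN* with activation $\sigma$, applied component-wise, is
$$T(x)=\sigma(Wx+b). \tag{2}$$
A *gated RNN* computes $m$ gates in sequence and then updates its state:
$$y_j=\tanh Q_j(x,y_1,\dots,y_{j-1}),\qquad T_i(x)=\lambda_i(y)\,x_i+P_i(y). \tag{3}$$
Here $Q_j,\lambda_i,P_i$ are arbitrary real polynomials, subject to $|\lambda_i|<1$ on $(-1,1)^m$.

The logistic function equals $(1+\tanh(a/2))/2$, so Eq. (3) includes Eq. (2) with tanh or logistic activation. It includes the GRU [7],
$$h^+=z\odot h+(1-z)\odot\tanh\big(U(r\odot h)+b\big),$$
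and the LSTM with forget gate [11],
$$c^+=f\odot c+i\odot g,\qquad h^+=o\odot\tanh(f\odot c+i\odot g).$$
In these formulas $z,r,f,i,o$ are logistic gates and $g$ is a tanh gate. Peephole connections and stacks of such layers also have the form of Eq. (3).

A *continuous attractor* is a connected manifold of fixed points, of dimension $d\ge1$, at each point of which the Jacobian of the continuous-time system has $n-d$ eigenvalues with negative real part. Our negative results exclude every continuum of fixed points, stable or not. Throughout, $\|\cdot\|$ is the maximum norm.

## 3 Saturating Activation Functions

At a fixed point of Eq. (3), every pre-activation is a rational function of the exponentials of the pre-activations. We show that such a relation cannot hold along a curve.

### 3.1 Ax's Theorem

We first recall a classical result on the independence of functions from their exponentials.

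**Theorem 1 (Ax [1]).** *Let $a_1,\dots,a_k$, $k\ge1$, be germs of holomorphic functions of one variable, no nontrivial $\mathbb Q$-linear combination of which is constant. Then the field $\mathbb C(a_1,\dots,a_k,e^{a_1},\dots,e^{a_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.*

We also use the standard fact that a complex analytic set contains a nonconstant holomorphic curve germ through each of its non-isolated points. For $a\in\mathbb C^m$, write $e^a=(e^{a_1},\dots,e^{a_m})$.

**Proposition 1.** *Let $R=(R_1,\dots,R_m)$ be rational functions of $m$ complex variables. For each of the systems*
$$a=R(e^a)\qquad\text{and}\qquad e^a=R(a),$$
*every solution at which the denominators do not vanish is isolated in $\mathbb C^m$.*

*Proof:* Otherwise there is a nonconstant holomorphic germ $a(t)$ of solutions. Renumber its coordinates so that $a_1,\dots,a_k$ form a basis of the $\mathbb Q$-span of $a_1,\dots,a_m$ modulo constants. Then $k\ge1$. For every $j$ there are integers $N\geq1$, $n_{ji}$ and a constant $c_j$ with
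$$Na_j=c_j+\sum_{i\le k}n_{ji}a_i,\qquad\text{hence}\qquad (e^{a_j})^N=e^{c_j}\prod_{i\le k}(e^{a_i})^{n_{ji}}.$$
Thus both $\mathbb C(a)$ and $\mathbb C(e^a)$ have transcendence degree at most $k$. The first system gives $\mathbb C(a,e^a)=\mathbb C(e^a)$, and the second gives $\mathbb C(a,e^a)=\mathbb C(a)$. Either equality contradicts Theorem 1. $\square$

### 3.2 Fixed points of gated RNNs

To count solutions we use Khovanskii's bound [15], [10, Section 3]. Consider polynomials of degree at most $\beta$ in the coordinates of $\mathbb R^N$ and in the hyperbolic tangents of $r$ linear forms. Their common zero set has at most $2^{r^2}(CN\beta)^{N+r}$ connected components, where $C$ is an absolute constant.

**Theorem 2.** *For every gated RNN and every $q\ge1$, the equation $T^q(x)=x$ has finitely many solutions. In particular, no tanh or logistic RNN, GRU or LSTM has a continuous attractor. A single layer of $n$ units of any of these types has at most $2^{O(n^2)}$ fixed points, uniformly in the weights.*

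*Proof:* Let $x^{(0)},\dots,x^{(q)}=x^{(0)}$ be a periodic orbit, with gate values $y^{(0)},\dots,y^{(q-1)}$. Given the gates, the update of $x_i$ is affine. Following it once around the orbit gives, for every $t$,
$$\Big(1-\prod_{s=0}^{q-1}\lambda_i(y^{(s)})\Big)\,x_i^{(t)}=S_{i,t}\big(y^{(0)},\dots,y^{(q-1)}\big), \tag{4}$$
where the polynomial $S_{i,t}$ depends only on the network and on $q$. The factor on the left is positive, since $|\lambda_i|<1$. The states are therefore rational functions of the gates.

Let $a\in\mathbb R^{mq}$ collect the numbers $a_j^{(t)}=2Q_j(x^{(t)},y^{(t)}_1,\dots,y^{(t)}_{j-1})$. Component-wise, $y=(e^a-1)/(e^a+1)$. Substituting this and Eq. (4) into the definition of $a$ gives a system $a=R(e^a)$ whose denominators do not vanish at the orbit.

The map $x^{(0)}\mapsto a$ is continuous, and by Eq. (4) it is injective on the solutions of $T^q(x)=x$. Proposition 1 shows that these solutions are isolated.

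The orbits are described by polynomial equations in the states, in $a$ and in $\tanh(a/2)$. By Khovanskii's bound, the solution set has finitely many components, and we have shown that each is a point. For a single layer and $q=1$ we have $N,r=O(n)$ and $\beta\le2$, which gives the stated count. $\square$

The theorem also limits hybrid architectures. Suppose that a gated RNN is extended by $k$ *free units*, which may enter the polynomials $Q_j$ and $P_i$ and follow an arbitrary update rule. Linear neurons, ReLU neurons and memory cells without forget gates are examples.

**Corollary 1.** *In a gated RNN with $k$ free units, every $C^1$ manifold of fixed points has dimension at most $k$.*

*Proof:* Freezing the free units leaves a gated RNN. By Theorem 2, the projection of the manifold onto the free coordinates has finite fibers. If the dimension exceeded $k$, the constant rank theorem, applied where the projection has maximal rank, would give a fiber containing a curve. $\square$

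The bound is attained by $k$ perfect integrators. Adding gated units, however many, cannot raise it.

**Remark 1.** Theorem 2 does not exclude analog memory carried by continuous-time oscillations. A value can persist in the phase of an oscillator [20], or in a conserved quantity such as the log-cosh invariant of the leak-free skew-symmetric networks in [6].

### 3.3 Arctangent and error function

Two other common sigmoids do not fit Eq. (3). The arctangent is covered by the second half of Proposition 1. The error function needs a separate argument, which follows Ax's method of differential forms (see [4] for a general development of that method).

Let $K$ be the field of meromorphic germs at $0\in\mathbb C$, with derivative $f\mapsto f'$. Let $\Omega$ be the $K$-vector space of Kähler differentials of $K$ over $\mathbb C$. It carries a contraction $\iota(f\,dg)=fg'$ and a Lie derivative $\mathcal L(f\,dg)=f'\,dg+f\,d(g')$. We use three facts from [1, 23].

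- **(D1)** Elements of $K$ are algebraically dependent over $\mathbb C$ if and only if their differentials are linearly dependent over $K$.
- **(D2)** Forms annihilated by $\mathcal L$ that are linearly independent over $\mathbb C$ are linearly independent over $K$.
- **(D3)** If $\sum_j c_j\,du_j/u_j=dw$ and the $c_j\in\mathbb C$ are linearly independent over $\mathbb Q$, then $w$ and all the $u_j$ are constant.

**Theorem 3.** *Every plain RNN with $\sigma=\arctan$ or $\sigma=\operatorname{erf}$ has finitely many fixed points.*

*Proof:* The fixed-point set is compact, so it suffices to show that its points are isolated. Put $v=Wx+b$. For the arctangent, $a=2\mathrm ix$ satisfies $e^{a_j}=(1+\mathrm iv_j)/(1-\mathrm iv_j)$. Since $v$ is affine in $a$, Proposition 1 applies.

For the error function, absorb the normalizing constant into $W$, so that $\sigma'(a)=e^{-a^2}$ and $v=W\sigma(v)+b$. Suppose that a nonconstant holomorphic germ $v(t)$ solves this equation. Let $v_1,\dots,v_m$ represent its nonconstant coordinates up to sign, so that $v_i\ne\pm v_j$ for $i\neq j$. Set
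$$y_i=\sigma(v_i),\qquad E_i=e^{-v_i^2},\qquad L=\mathbb C(y_1,\dots,y_m,E_1,\dots,E_m).$$
Since $\sigma$ is odd, each $v_i$ is affine in $y_1,\dots,y_m$, and so $v_i\in L$. Renumber so that $v_1^2,\dots,v_k^2$ form a basis of the $\mathbb Q$-span of the $v_i^2$ modulo constants. As in Proposition 1, $L$ has transcendence degree at most $m+k$.

*Step 1: a linear relation.* Define
$$\omega_i=\frac{dE_i}{E_i}+d(v_i^2),\qquad \theta_i=dy_i-E_i\,dv_i-y_i\,\omega_i .$$
From $y_i'=E_iv_i'$ and $E_i'=-2v_iv_i'E_i$ we get $\mathcal L(dy_i-E_i\,dv_i)=y_i'\omega_i$, and
$$\iota\omega_i=\iota\theta_i=0,\qquad \mathcal L\omega_i=\mathcal L\theta_i=0,\qquad d\omega_i=0,\qquad d\theta_i=\omega_i\wedge\theta_i. \tag{5}$$

The forms $\omega_1,\dots,\omega_k$ are independent over $\mathbb C$. Indeed, write the coefficients of a relation as integer combinations of $\mathbb Q$-independent numbers. By (D3), a nontrivial relation would make a nontrivial monomial in $E_1^{\pm1},\dots,E_k^{\pm1}$ constant, contrary to the choice of basis.

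The $m+k$ forms $\theta_1,\dots,\theta_m,\omega_1,\dots,\omega_k$ lie in the $K$-span of $dL$ and in the kernel of $\iota$. By (D1) and $\iota(dv_1)\ne0$, this intersection has dimension at most $m+k-1$. By (D2), the forms are dependent over $\mathbb C$. Let $V$ be the $\mathbb C$-span of $\omega_1,\dots,\omega_m$. We have shown that
$$\mathcal R=\Big\{c\in\mathbb C^m:\sum_i c_i\theta_i\in V\Big\}\ne\{0\}.$$

*Step 2: reduction to one exponential.* Choose a nonzero $c\in\mathcal R$ with minimal support $S$. Applying $d$ and Eq. (5) gives $\sum_i c_i\,\omega_i\wedge\theta_i=0$. Let $U$ be the $\mathbb C$-span of all the $\omega_i$ and $\theta_i$. By (D2), the last identity already holds in $\bigwedge^2_{\mathbb C}U$. Contracting it with any $\mathbb C$-linear functional $\varphi$ on $U$ yields
$$\sum_i c_i\varphi(\omega_i)\,\theta_i=\sum_i c_i\varphi(\theta_i)\,\omega_i . \tag{6}$$
Hence $(c_i\varphi(\omega_i))_i\in\mathcal R$, and by minimality this vector is proportional to $c$. Since $\varphi$ is arbitrary, all $\omega_i$ with $i\in S$ equal a single form $\omega$, which is nonzero by (D3). Taking $\varphi(\omega)=1$ in Eq. (6) gives
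$$\sum_{i\in S}c_i\theta_i=\alpha\,\omega\qquad\text{for some }\alpha\in\mathbb C. \tag{7}$$
Fix $i_0\in S$ and put $u=v_{i_0}^2$, $E=E_{i_0}$. Applying (D3) to $\omega_i-\omega_{i_0}=0$ shows that $v_i^2=u+\kappa_i$ for $i\in S$, with constants $\kappa_i$. These constants are distinct because $v_i\ne\pm v_j$.

*Step 3: a contradiction.* Let $Z=(\alpha+\sum_{i\in S}c_iy_i)/E$. Since $E_i=e^{-\kappa_i}E$ and $dv_i=du/(2v_i)$, Eq. (7) becomes
$$dZ=(Z+H)\,du,\qquad H=\sum_{i\in S}\frac{c_ie^{-\kappa_i}}{2v_i}.$$
By (D1), $Z$ is algebraic over $\mathbb C(u)$. It satisfies $dZ/du-Z=H$ on the compact Riemann surface of the field generated by $u$, $Z$ and the $v_i$, $i\in S$.

Above a finite value $u_0$ we have $H=O(|u-u_0|^{-1/2})$. A pole of $Z$ there would make $dZ/du-Z$ grow faster than $|u-u_0|^{-1}$, so there is no such pole. Above $u=\infty$ we have $H\to0$ and $dZ/du=O(Z/u)$, so $Z\to0$.

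Thus $Z$ has no poles and vanishes somewhere, which forces $Z=0$ and $H=0$. But near a point above $u=-\kappa_i$, exactly one term of $H$ is unbounded. This is a contradiction. $\square$

## 4 Drift of Approximate Attractors

Section 3 shows that some drift is unavoidable. We now estimate its size for plain tanh RNNs. As in [24], we use the uniform norm of the vector field: the *drift* along a compact path $\Gamma$ is $\max_{x\in\Gamma}\|T(x)-x\|$. Let $\delta_n(\ell,B)$ be the infimum of the drift over all paths of diameter at least $\ell$ and all $n$-neuron networks with $|W_{ij}|\le B$ and arbitrary biases.

### 4.1 Bounds on the drift

We need two effective results.

**Multiplicity bound** (Gabrielov [9]; see also [10, Section 4]). Let $\phi_1,\dots,\phi_n$ be holomorphic near $0\in\mathbb C^n$. Suppose that each $\partial\phi_i/\partial h_j$ is a polynomial of degree at most $2$ in $\phi_i$. Let $\Phi_1,\dots,\Phi_n$ be affine in $(h,\phi)$, with an isolated common zero at $0$. Then
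$$\dim_{\mathbb C}\mathbb C\{h\}/(\Phi_1,\dots,\Phi_n)\le\mu:=2^{n(n-1)/2}(2n+1)^n . \tag{8}$$

**Quantifier elimination** [2, Theorem 14.16]. Consider a first-order formula over $\mathbb R$ with one free variable and three quantifier blocks of sizes $k_1,k_2,k_3$. Suppose that its polynomials have degree at most $D$ and integer coefficients of bit size at most $\tau$. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of bit size at most $\tau D^{O(k_1k_2k_3)}$.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $n\ge1$, $B\ge1$ and $0<\ell\le1/2$,*
$$(\ell/B)^{2^{Cn^5}}\le\delta_n(\ell,B)\le\ell^{\,3^n}.$$

*Proof:* For the upper bound, let $\psi(a)=\operatorname{artanh}(a)-a$, so that $|\psi(a)|\le|a|^3$ for $|a|\le1/2$. Take
$$T_i(x)=\tanh(x_i+x_{i+1})\quad(i<n),\qquad T_n(x)=\tanh x_n. \tag{9}$$
Consider the path given by $x_1\in[0,\ell]$ and $x_{i+1}=\psi(x_i)$. The first $n-1$ fixed-point equations hold exactly on it, and the last fails by at most $|x_n|^3\le\ell^{3^n}$.

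For the lower bound we may round $B$ up to an integer.

*Step 1: a compact family of germs.* Choose $x_0\in\Gamma$ such that $\Gamma$ reaches distance $\ell$ from $x_0$, and put $p=T(x_0)$. The addition formula for tanh gives, component-wise,
$$\big[T(x_0+h)-(x_0+h)\big]-\big[T(x_0)-x_0\big]=\Phi_\pi(h):=\frac{(1-p^2)\tanh(Wh)}{1+p\tanh(Wh)}-h . \tag{10}$$
We let the parameter $\pi=(W,p)$ range over the compact set $\Pi=[-B,B]^{n\times n}\times[-1,1]^n$.

For every $\pi\in\Pi$, the origin is an isolated complex zero of $\Phi_\pi$. Indeed, the coordinates with $p_i=\pm1$ give $h_i=0$. For the others, put $a_i=2\operatorname{artanh}p_i+2(Wh)_i$. Their equations read $h_i=\tanh(a_i/2)-p_i$, so that $a=R(e^a)$, and Proposition 1 applies.

The functions $\phi_i=\Phi_{\pi,i}+h_i+p_i$ satisfy $\partial\phi_i/\partial h_j=W_{ij}(1-\phi_i^2)$. Hence Eq. (8) holds for every $\pi\in\Pi$.

*Step 2: a uniform exponent.* We claim that there are $c,\rho_1>0$, depending on $n$ and $B$, with the following property. For all $\pi\in\Pi$ and $0<\rho\le\rho_1$, some $r\in[\rho/2,\rho]$ satisfies
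$$\|\Phi_\pi(h)\|\ge c\rho^{2n\mu}\qquad\text{for all real } h \text{ with }\|h\|=r. \tag{11}$$

Fix $\pi_0\in\Pi$. By Eq. (8) and the module form of the Weierstrass preparation theorem, $\mathbb C\{h,\pi-\pi_0\}/(\Phi)$ is generated over $\mathbb C\{\pi-\pi_0\}$ by $\mu$ elements. Apply the Cayley–Hamilton theorem to multiplication by $h_i$. It gives monic polynomials $\chi_{i,\pi}$ of degree $\mu$, with coefficients holomorphic in $\pi$, such that $\chi_{i,\pi}(h_i)\in(\Phi)$. Therefore
$$|\chi_{i,\pi}(h_i)|\le C_0\|\Phi_\pi(h)\|\qquad\text{near }(0,\pi_0).$$

The polynomial $\prod_i\chi_{i,\pi}(r)\chi_{i,\pi}(-r)$ has degree $2n\mu$ and leading coefficient $\pm1$. By Chebyshev's extremal property, its modulus is at least $(\rho/8)^{2n\mu}$ at some $r\in[\rho/2,\rho]$. All its factors are uniformly bounded, so each has modulus at least a constant times $\rho^{2n\mu}$ there. If $\|h\|=r$, then $h_i=\pm r$ for some $i$. This proves Eq. (11) near $\pi_0$, and compactness of $\Pi$ proves the claim.

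*Step 3: effective constants.* Let $\nu=2n\mu+1$, and let $\Psi_\pi$ be the Taylor polynomial of $\Phi_\pi$ of degree $\nu$. The fraction in Eq. (10) has modulus below $2$ for complex $|(Wh)_i|\le1/2$. Cauchy's estimates give
$$\|\Phi_\pi(h)-\Psi_\pi(h)\|\le4\,(2nB\|h\|)^{\nu+1}\qquad\text{if }\|h\|\le1/(4nB). \tag{12}$$
Consider the formula
$$\mathcal S(\rho):\quad\forall\pi\in\Pi\ \ \exists r\in[\rho/2,\rho]\ \ \forall h\ \ \big(\|h\|=r\ \Rightarrow\ \|\Psi_\pi(h)\|\ge3\rho^\nu\big).$$
By Eqs. (11) and (12), it is true for all sufficiently small $\rho>0$.

The Taylor term of order $j$ of $\phi_i$ is $\Theta_j(p_i)(Wh)_i^j/j!$, where $\Theta_0(p)=p$ and $\Theta_{j+1}=(1-p^2)\Theta_j'$. After multiplication by $\nu!$, the polynomials in $\mathcal S$ therefore have degree $O(\nu)$ and integer coefficients of bit size $\nu^{O(1)}+O(\log B)$. The quantifier blocks have sizes $n^2+n$, $1$ and $n$, and $\nu=2^{O(n^2)}$.

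Quantifier elimination turns $\mathcal S$ into sign conditions on univariate integer polynomials of bit size $2^{O(n^5)}\log(2B)$. By Cauchy's root bound, the nonzero ones have no root in $(0,\rho_0]$ for some $\rho_0=(2B)^{-2^{O(n^5)}}$. The truth value of $\mathcal S$ is constant on this interval, so $\mathcal S$ holds throughout it.

Finally, take
$$\rho=\min\big\{\ell,\ \rho_0,\ \tfrac14(2nB)^{-\nu-1}\big\}.$$
By $\mathcal S(\rho)$ and Eq. (12), we have $\|\Phi_\pi\|\ge2\rho^\nu$ on a sphere of radius $r\le\ell$. The path $\Gamma-x_0$ meets this sphere. By Eq. (10), the drift is at least $\rho^\nu\ge(\ell/B)^{2^{Cn^5}}$. $\square$

For fixed $\ell$ and $B$, the number of neurons needed to reach drift $\varepsilon$ thus lies between constant multiples of $(\log\log\frac1\varepsilon)^{1/5}$ and $\log\log\frac1\varepsilon$.

### 4.2 An attracting chain

In Eq. (9), each neuron compensates the residual leak of the previous one. Chains of this kind are the classical examples of large Łojasiewicz exponents [16]. To use the path as a memory we must also make it attracting, which we do by negative-derivative feedback [17]. Each neuron receives a faster twin, and their difference vanishes on the path.

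For $k\ge2$, consider the $2k$ neurons
$$\dot x_i=-x_i+\tanh v_i,\qquad \tfrac12\dot z_i=-z_i+\tanh v_i,\qquad i=1,\dots,k, \tag{13}$$
with $v_i=x_i+x_{i+1}$ for $i<k$ and $v_k=x_k-\sum_{i=1}^kc_i(z_i-x_i)$. The coefficients are defined by
$$\sum_{i=1}^kc_i\lambda^{i-1}=(\lambda+1/k)^k-(\lambda+2)\lambda^{k-1}.$$
Then $c_k=-1$ and $0<c_i\le1$ for $i<k$, so all weights lie in $[-1,1]$.

Let $\gamma(\theta)$ be the state with $x_1=z_1=\theta$ and $x_{i+1}=z_{i+1}=\psi(x_i)$. Along a trajectory, write $\theta=x_1$ for the stored value and $\zeta=(x,z)-\gamma(\theta)$ for the deviation from the path.

**Proposition 2.** *Let $s=k^{-Ck}$, where $C$ is a sufficiently large absolute constant. If $|\theta(0)|\le s/2$ and $\|\zeta(0)\|\le s^3$, then for $0\le t\le s^{3-3^k}$,*
$$\|\zeta(t)\|\le s^{-1}\big(e^{-t/(4k)}\|\zeta(0)\|+s^{3^k}\big),\qquad|\theta(t)-\theta(0)|\le s^{-1}\big(\|\zeta(0)\|+t\,s^{3^k}\big).$$

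*Proof:* Let $F$ be the vector field of Eq. (13), and let $J=DF(0)$. Put $d_i=z_i-x_i$ and $w=\sum_ic_id_i$. The linearized system reads
$$\dot x_i=x_{i+1}\ \ (i<k),\qquad\dot x_k=-w,\qquad\dot w=-2w+\sum_ic_i\dot x_i,\qquad\dot d_i=-2d_i+\dot x_i .$$
The variables $(x,w)$ form a closed subsystem with characteristic polynomial
$$(\lambda+2)\lambda^k+\sum_ic_i\lambda^i=\lambda(\lambda+1/k)^k.$$
The remaining variables $d_1,\dots,d_{k-1}$ contribute the eigenvalue $-2$.

For $|\theta|\le1/2$ we have
$$\|F(\gamma(\theta))\|\le|\theta|^{3^k},\qquad \|\gamma(\theta)\|\le|\theta|,\qquad \|\gamma'(\theta)-\gamma'(0)\|\le|\theta|.$$
In particular, $\gamma'(0)$ spans $\ker J$. The deviation lies in the hyperplane $\zeta_1=0$ and satisfies $\dot\zeta=(I-\gamma'(\theta)e_1^\top)F(\gamma(\theta)+\zeta)$. The first two derivatives of $F$ are bounded by $k^{O(1)}$. As long as $|\theta|,\|\zeta\|\le s$, it follows that
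$$\|\dot\zeta-\bar J\zeta\|\le\Lambda\big(s\|\zeta\|+s^{3^k}\big),\qquad|\dot\theta|\le\|\zeta\|,$$
where $1\le\Lambda=k^{O(1)}$ and $\bar J$ is the restriction of $(I-\gamma'(0)e_1^\top)J$ to the hyperplane.

The map $\bar J$ represents $J$ modulo its kernel, so its eigenvalues are $-1/k$ and $-2$. Its dimension is $2k-1$ and its norm is $k^{O(1)}$. Its Schur form therefore gives $\|e^{t\bar J}\|\le Me^{-t/(2k)}$ with $1\le M=k^{O(k)}$.

Choose $C$ so that $4kM\Lambda s\le1$. Variation of constants and Grönwall's inequality give
$$\|\zeta(t)\|\le Me^{-t/(4k)}\|\zeta(0)\|+4kM\Lambda s^{3^k}.$$
This implies the first bound, and integration gives the second. On the stated time interval both bounds are at most $2s^2<s/2$. Hence the conditions $|\theta|,\|\zeta\|\le s$ remain valid throughout. $\square$

With exact weights and no noise, $2k$ tanh neurons thus hold a value with doubly exponentially small error for a doubly exponentially long time.

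## 5 Networks with Exact Attractors

We now turn to activations for which the conclusion of Section 3 fails. Softplus, SiLU and GELU are analytic, and all three satisfy
$$\sigma(a)-\sigma(-a)=a. \tag{14}$$
A pair of such neurons can cancel a leak exactly. We combine this with the skew-symmetric coupling between variables and multipliers used in constrained optimization [22].

**Proposition 3.** *Let $\sigma$ be smooth and satisfy Eq. (14). For $m<d$, let*
$$G(u)=c_0+\sum_{j=1}^Nc_j\,\sigma(a_j^\top u+b_j),\qquad u,a_j\in\mathbb R^d,\quad c_j\in\mathbb R^m.$$
*Let $\mathcal M$ be a compact component of $G^{-1}(0)$ on which $DG$ has rank $m$. Then a plain RNN with at most $2N+2d$ neurons has a continuous attractor diffeomorphic to $\mathcal M$.*

*Proof:* For $\xi=(u,w)\in\mathbb R^{d+m}$, consider the system
$$\dot u=\sum_ja_j\big[\sigma(a_j^\top u+b_j-c_j^\top w)-\sigma(a_j^\top u+b_j)\big],\qquad\dot w=-w+G(u). \tag{15}$$
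Every point of $\mathcal M\times\{0\}$ is fixed, with Jacobian
$$\begin{pmatrix}0&-DG^\top\\DG&-I\end{pmatrix}.$$
By the singular value decomposition, the eigenvalues are $0$, with multiplicity $d-m$, and the roots of $\lambda^2+\lambda+s_i^2$. Here $s_1,\dots,s_m>0$ are the singular values of $DG$, so these roots have negative real part.

Let $P\xi+\beta$ list the $2N$ arguments of $\sigma$ in Eq. (15), together with the $2d$ numbers $\pm u_i$. By Eq. (14), the system can be written as $\dot\xi=-\xi+Q\sigma(P\xi+\beta)+\xi_0$ for a matrix $Q$ and a vector $\xi_0$.

Take $W=PQ$ and $b=P\xi_0+\beta$ in Eq. (2). The maps $x=\sigma(P\xi+\beta)$ and $\xi=Qx+\xi_0$ are mutually inverse on the fixed points of the two systems. With $D=\operatorname{diag}\sigma'(P\xi+\beta)$, the two Jacobians are $-I+DPQ$ and $-I+QDP$. Their eigenvalues other than $-1$ agree, with multiplicities. $\square$

**A ring with eight neurons.** For softplus and $\ell>0$, take
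$$G(u)=\tfrac12\sum_{i=1}^2\big(\sigma(2u_i)+\sigma(-2u_i)\big)-2\log2-\ell=\log(\cosh u_1\cosh u_2)-\ell.$$
Its zero set is a smooth simple closed curve [6, Corollary 1], on which $\nabla G=(\tanh u_1,\tanh u_2)\ne0$. The neurons with arguments $\pm2u_i$ already supply $u_i$ through Eq. (14). The construction therefore gives an exact ring attractor with eight neurons.

**Higher-dimensional attractors.** The same construction covers spheres and tori of every dimension, and all closed orientable surfaces.

**Corollary 2.** *Let $\sigma$ be softplus, SiLU or GELU. Every closed connected smooth submanifold of $\mathbb R^d$ with positive dimension and trivial normal bundle is diffeomorphic to a continuous attractor of a finite plain RNN.*

*Proof:* A closed tubular neighborhood is the product of the manifold with a disc. Let $G_0$ be the projection onto the disc. Since $\sigma$ is smooth and not a polynomial, functions $G$ as in Proposition 3 approximate $G_0$ in $C^1$ on this neighborhood [21, Theorem 4.1]. For a sufficiently close approximation, $DG$ has full rank and the zeros of $G$ in the neighborhood form a graph over the manifold. Proposition 3 applies. $\square$

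**A sigmoid with a ring.** The activations above are unbounded, but this is not what separates them from tanh.

**Proposition 4.** *There is an odd, bounded, strictly increasing, real-analytic activation for which a plain RNN with three neurons has a ring attractor.*

*Proof:* Let $q(a)=a^3-3a$. Define a positive even continuous function $\eta_0$ by $\eta_0=1/10$ on $[-2,2]$ and
$$\eta_0(q(a))=\frac{1-\frac1{10}e^{2-|a|}}{q'(a)}\qquad\text{for }|a|\ge2.$$
The function $1-\eta_0(q(a))q'(a)$ is at least $1/10$ on $[-2,2]$, and it equals $\frac1{10}e^{2-|a|}$ elsewhere.

Carleman's theorem [5] approximates any continuous function on $\mathbb R$ by a real-analytic one, within any positive continuous tolerance. After symmetrizing, we obtain an even analytic $\eta>0$ with
$$|(\eta-\eta_0)(q(a))\,q'(a)|\le\tfrac1{20}e^{-|a|}.$$
Set $\sigma(a)=a-\int_0^{q(a)}\eta$. This function is odd and analytic, and its derivative is positive and integrable.

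Take $W=I-\frac13\mathbf 1\mathbf 1^\top$ and $b=0$, and let $v_j=2\cos(\theta+2\pi j/3)$ for $j=0,1,2$. Then $\sum_jv_j=0$, and $q(v_j)=2\cos3\theta$ does not depend on $j$. Hence $W\sigma(v)=v$, and the points $x=\sigma(v)$ form a ring of fixed points.

The Jacobian $-I+\operatorname{diag}(\sigma'(v))W$ has eigenvalue $-1$ on $\mathbf 1$ and eigenvalue $0$ along the ring. Since $\sum_jq'(v_j)=9$, its trace is $-1-6\eta(2\cos3\theta)$. The third eigenvalue is therefore negative. $\square$

## 6 Conclusions

We have shown that no choice of weights gives a finite tanh RNN, GRU or LSTM an exact continuous attractor. The line and ring attractors found in such networks are necessarily approximate, whatever the training procedure. For plain tanh RNNs, the best possible drift is doubly exponentially small in a power of the number of neurons. The obstruction comes from the functional independence of the activation from its argument, and it disappears for softplus, SiLU and GELU, which can reproduce their argument exactly. It remains open to close the gap between the exponents $n$ and $n^5$ in Theorem 4, and to determine the best drift under noise or finite weight precision.
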